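# Efficient learning under difficulty-dependent mislabeling in multi-class problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-class logistic models in which labels are replaced by uniform guesses, at a rate that is an unknown monotone function of the difficulty of the example. Suppose that difficulty is measured by the Kullback–Leibler divergence from the uniform distribution to the clean posterior, as in the model behind Eta-Boost.M. We give a boosting algorithm that comes within $\epsilon$ of the Bayes error in time polynomial in the dimension, the number of classes and $1/\epsilon$. It needs no margin, no norm bound, no continuity of the noise rate and no assumption on the feature distribution.

We then show that the choice of divergence is essential. With three or more classes, every other $\alpha$-divergence, including the one given by the entropy, requires superpolynomial statistical query complexity, however small the noise. For the entropy and the usual confidence scores, we also prove hardness for all polynomial-time algorithms under the learning with errors assumption.

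## 1 Introduction

The cost of learning from mislabeled data depends sharply on how the noise varies with the input. Halfspaces can be learned to the Bayes error in polynomial time when the noise rate is constant [2]. When it varies arbitrarily below a bound, an error equal to that bound is attainable [3], but the Bayes error is out of reach [4, 5]. With three classes, even a fixed confusion matrix can make the problem hard [6].

An intermediate assumption is that harder examples are mislabeled more often. For two classes this goes back to Bylander [7]. For several classes one must first say what "harder" means. Takenouchi, Eguchi, Murata and Kanamori [1] used the divergence $\mathrm{KL}(p_U,p)$ between the uniform distribution $p_U$ and the clean posterior $p$, and took the mislabeling probability to be a decreasing function $v$ of it. Their Eta-Boost.M matches a one-parameter family of functions $v$. Their analysis does not say whether the model can be learned efficiently, nor whether the choice of divergence matters.

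The algorithms known to us for an unknown $v$ need further assumptions. For two classes the Isotron applies [8, 9, 10], with bounds that depend on a norm and a Lipschitz constant. Its multi-class version [11] also requires the link to lie in the span of a known basis. Recent results on monotone noise [12] and on robust multi-class learning [13] assume Gaussian features.

In the present paper we answer both questions.

* The model of [1] is learnable to the Bayes error in time polynomial in the dimension, the number of classes and $1/\epsilon$, for every feature distribution, every weight matrix and every monotone $v$ (Theorem 1).
* With three or more classes, $\mathrm{KL}(p_U,p)$ is the only $\alpha$-divergence for which statistical query algorithms can achieve this. Exchanging its two arguments already makes the problem hard (Theorem 2 and Corollary 1).
* With polynomially many classes, the entropy, the top probability and the top-two margin give problems as hard as learning with errors (Theorem 3).

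The boosting loop is that of multicalibration [14], whose use for unknown links appears in [15]. The rescaling of features follows the outlier removal of [2] and the Forster decomposition of [16]. The new step is an alternative that holds on each level set of the predictor. Either the true discriminant function has polynomial size there, or some label is produced almost only by noise and can be used to cancel it. Theorem 2 rests on an explicit witness for the large threshold degree of an intersection of two halfspaces, a phenomenon due to Minsky and Papert [20] and Sherstov [17].

## 2 Probabilistic model and indices of difficulty

### 2.1 Formulation

Let $X\in\mathbb R^n$ have rational coordinates, the last of which equals 1, and let $Y\in\{1,\dots,G\}$. The coordinates may be the outputs of finitely many weak hypotheses. We write distributions on the labels as vectors in $\mathbb R^G$. The clean posterior is

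$$p_y(x)=\frac{\exp H_y(x)}{\sum_{y'}\exp H_{y'}(x)},\qquad H(x)=Wx,\tag{1}$$

normalized so that $\sum_yH_y=0$.

An *index* is a function $D$ of a probability vector that is large when classification is easy. Given a nonincreasing function $v$ with values in $[0,1/G]$, the observed label has the posterior

$$\pi_y(x)=(1-G\delta(x))\,p_y(x)+\delta(x),\qquad \delta(x)=v\big(D(p(x))\big).\tag{2}$$

We call the law of $(X,Y)$ a *model with index $D$*. The learner does not know $W$, $v$ or the law of $X$. Put $\beta=1-Gv$ and $b(x)=\beta(D(p(x)))$. Then $\beta$ is nondecreasing, $0\le b\le1$, and $\pi-p_U=b\,(p-p_U)$.

The *regret* of a rule $F$ is its error rate minus the Bayes error, that is, $\mathbb E[\max_y\pi_y(X)-\pi_{F(X)}(X)]$. If $v\le\eta/G$ with $\eta<1$, a regret of $\epsilon$ implies a regret of at most $\epsilon/(1-\eta)$ on clean labels.

A *statistical query* (SQ) algorithm [18] sees the model only through estimates of $\mathbb E\phi(X,Y)$, for functions $|\phi|\le1$ of its choice. Each estimate may be wrong by at most a given *tolerance*.

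### 2.2 Indices of difficulty

The $\alpha$-divergences from the uniform distribution are

$$D_\alpha(p)=\frac1{\alpha(\alpha-1)}\Big(\frac1G\sum_y(Gp_y)^\alpha-1\Big),\qquad\alpha\in\mathbb R,$$

with the limits $D_0(p)=\mathrm{KL}(p_U,p)$ and $D_1(p)=\mathrm{KL}(p,p_U)$. Thus $D_1$ is equivalent to the entropy and $D_2$ to the Gini impurity. We also consider the *top probability* $\max_yp_y$ and the *top-two margin*, the difference between the two largest probabilities. For $G=2$ all these indices define the same models.

The index of [1] is $D_0$, which we denote by $d$.

**Lemma 1.** *Under (1),*

$$\max_yH_y-\log G\le d(p)\le\langle p,H\rangle,\qquad\|H\|_\infty\le G\max_yH_y.\tag{3}$$

*For positive probability vectors $p,q$ and real numbers $a,a'$,*

$$\big\langle a(p-p_U)-a'(q-p_U),\ \log p-\log q\big\rangle=(a-a')\big(d(p)-d(q)\big)+a\,\mathrm{KL}(p,q)+a'\,\mathrm{KL}(q,p).\tag{4}$$

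*Proof.* Since $\sum_yH_y=0$, we have $d(p)=\log(G^{-1}\sum_ye^{H_y})$ and $\langle p,H\rangle=d(p)+\mathrm{KL}(p,p_U)$. These facts give (3). For (4), expand the left side and use $\langle p_U,\log p-\log q\rangle=d(q)-d(p)$. $\square$

## 3 Rescaling of the features and a coercivity condition

As $Wx$ is unbounded, a residual that is nearly uncorrelated with bounded functions may still be strongly correlated with it. This section gives a condition that excludes this. Put $\gamma=1/(300n^2)$.

**Definition 1.** Let $P$ be a finitely supported distribution on a set $C$ of feature vectors, and let $0<h<1$. A *peeling* consists of sets $C=R_1\supset\dots\supset R_{J+1}$, subspaces $V_l$, and linear isomorphisms $A_l:V_l\to\mathbb R^{\dim V_l}$. Write

$$S_l=\{x\in R_l\cap V_l:\|A_lx\|_\infty\le1\},\qquad O_l=\{x\in R_l\cap V_l:\|A_lx\|_\infty\ge1\},$$

and $\psi_l(x)=A_lx/\max(1,\|A_lx\|_\infty)$. We require $P(R_J)\ge h/2$, $P(R_{J+1})\le h$ and, for $l\le J$,

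$$R_{l+1}=R_l\setminus S_l,\qquad P(S_l)\ge\gamma P(R_l),\qquad\mathbb E[1_{O_l}\psi_l\psi_l^\top]\succeq\gamma P(R_l)\,I.\tag{5}$$

The *tests of round $l$* are the entries of $1_{S_l}\psi_l$, $1_{O_l}\psi_l$ and $1_{O_l}\psi_l\psi_l^\top$.

The tests take values in $[-1,1]$. By (5), $\sum_{l\le J}P(R_l)\le1/\gamma$, and so $J\le2/(\gamma h)$.

**Lemma 2.** *Suppose that, after a common rescaling, $P$ is supported on nonzero integer vectors of norm at most $2^B$. Then a peeling can be computed in time $\mathrm{poly}(n,B,1/h)$ from averages under $P$ of accuracy $1/\mathrm{poly}(n,1/h)$. Each $V_l$ and $A_l$ has bit length $\mathrm{poly}(n,B)$.*

The proof is in Appendix A.

**Lemma 3.** *Fix a peeling and $J'\le J$. Let $\rho:C\to\mathbb R^{G'}$, $\mu:C\to[0,\infty)$, a $G'\times n$ matrix $L$ and $\Lambda\ge0$ satisfy the coercivity condition*

$$\langle\rho(x),Lx\rangle\ge\mu(x)\|Lx\|_\infty-\Lambda\qquad(x\in C).\tag{6}$$

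*Let $\kappa>0$ and $\xi\le\kappa\gamma/(4G'n)$. Suppose that every test $\phi$ of every round $l\le J'$ satisfies*

$$\|\mathbb E[\phi\rho]\|_\infty\le\xi P(R_l),\qquad|\mathbb E[\phi(\mu-\kappa)]|\le\xi P(R_l).$$

*Then*

$$\big|\mathbb E[1_{S_1\cup\dots\cup S_{J'}}\langle\rho,Lx\rangle]\big|\le\frac{2G'n\,\xi\Lambda}{\kappa\gamma^2}.$$

*Proof.* Fix $l\le J'$ and write $Lx=KA_lx$ on $V_l$. Let $w$ be a row of $K$ with the largest $\ell_1$-norm, and let $\lambda$ be that norm. We may assume $\lambda>0$. On $O_l$, dividing (6) by $\|A_lx\|_\infty\ge1$ gives

$$\langle\rho,K\psi_l\rangle\ge\mu\,\langle w,\psi_l\rangle^2/\lambda-\Lambda .$$

Integrate over $O_l$ and divide by $P(R_l)$. By (5) and $\|w\|_2^2\ge\lambda^2/n$,

$$G'\lambda\xi\ge\kappa\gamma\lambda/n-\lambda\xi-\Lambda .$$

Hence $\lambda\le2n\Lambda/(\kappa\gamma)$. On $S_l$ we have $Lx=K\psi_l$, so $|\mathbb E[1_{S_l}\langle\rho,Lx\rangle]|\le G'\lambda\xi P(R_l)$. Summing over $l$ completes the proof. $\square$

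## 4 Boosting under the Kullback–Leibler index

**Theorem 1.** *There is an algorithm with the following property. For every model with index $D_0$ and every $\epsilon\in(0,1)$, it takes $\mathrm{poly}(n,G,1/\epsilon)$ examples and, with probability at least $0.99$, returns a rule of regret at most $\epsilon$. The algorithm and the rule run in time polynomial in $n$, $G$, $1/\epsilon$ and the bit length of the feature vectors.*

*For features in $\{\pm1\}^n$, it can also be run as an SQ algorithm whose time and inverse tolerance are $\mathrm{poly}(n,G,1/\epsilon)$.*

We make no attempt to optimize the polynomial. Throughout this section,

$$M=\lceil1000n^2G/\epsilon\rceil,\quad\omega=M^{-9},\quad h=M^{-25},\quad T=M^{14},\quad\nu=\log(1+M^{-2}),\quad\zeta_t=e^{-\nu t}.$$

### 4.1 The algorithm

Let $P$ be a finitely supported feature distribution. A *predictor* $f$ assigns a probability vector to each $x$. Let $i(x)$ and $k(x)$ be the positions of its largest and smallest entries, with ties broken in a fixed way. Put

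$$g_y=f_y-f_k,\qquad c=\sum_yg_y=1-Gf_k .$$

For $t=0,\dots,T$ define

$$b_t=c+G\zeta_t,\qquad q_{t,y}=(g_y+\zeta_t)/b_t,\qquad d_t=d(q_t).$$

Then $f-p_U=b_t(q_t-p_U)$. Each $t$ is thus one way of reading $f$ as a clean posterior $q_t$ with noise added. We allow $b_t>1$.

As $t$ grows, $q_t$ moves away from $p_U$ along a ray, and each $\log q_{t,y}$ changes by at most $\nu$ per step. Since $d$ is convex with its minimum at $p_U$, and $q_{t,y}\ge\zeta_t/b_t$,

$$0\le d_t-d_{t-1}\le\nu,\qquad d_t\le\log\Big(1+\frac1{G\zeta_t}\Big)\le\min\Big(\frac1{G\zeta_t},\,2\nu T\Big).\tag{7}$$

We use the rounded quantities

$$e_t=\lfloor d_t/\nu\rfloor,\qquad\ell_{t,y}=\lfloor\log(1+g_y/\zeta_t)/\nu\rfloor .$$

They lie in $\{0,\dots,2T\}$. They can be computed from $f(x)$ by rational operations and comparisons, because $e^\nu$ is rational and $e^{Gd_t}=\prod_y(Gq_{t,y})^{-1}$.

For each label $j$, partition the feature space into *$j$-cells* according to the values of

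$$i,\quad k,\quad\bar c=h\lceil c/h\rceil,\quad\bar g_i=h\lceil g_i/h\rceil,\quad\bar g_j=h\lceil g_j/h\rceil .$$

A cell $C$ is *large* if $P(C)\ge h^4$. For each large cell, compute a peeling of $P(\cdot\mid C)$ and put $C^\circ=\bigcup_lS_l$. The *tests of $f$* are, over all large cells:

1. the function $1_C$ and the tests of the peeling;
2. the functions $1_{C^\circ}\,1[e_s\ge u]\,\ell_{t,y}/(2T)$, for integers $0\le s,t\le T$ and $0\le u\le2T+1$, and labels $y$.

There are $\mathrm{poly}(M)$ tests, all bounded by 1. They serve as the weak hypotheses. With $P$ the empirical distribution of the features and $\lambda=h^6/2$, the algorithm is as follows.

1. Set $f=p_U$.
2. Repeat:
   - (a) Find a test $\phi$ of $f$ and a label $y$ for which the sample mean of $\phi(X)(1[Y=y]-f_y(X))$ exceeds $\lambda$ in absolute value. If there is none, go to step 3.
   - (b) Add $\pm\lambda\phi$ to $f_y$, with the sign of that mean, and project $f(x)$ onto the probability simplex.
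3. Output the rule $i(x)=\arg\max_yf_y(x)$.

### 4.2 Bayes optimality of a stationary predictor

Put $r=\pi-f$. We call $f$ *stationary* for $P$ if $\|\mathbb E_P[\phi\,r]\|_\infty\le h^6$ for every test $\phi$ of $f$.

Fix a stationary $f$ and a large $j$-cell $C$. In this subsection $\mathbb E$ is the expectation under $P(\cdot\mid C)$, and $d$ stands for $d(p(x))$. Every test of $C$ satisfies $\|\mathbb E[\phi r]\|_\infty\le h^2$. Define

$$\theta=\inf\{u\ge0:\beta(u)\ge\bar c+\omega\}\in[0,\infty].$$

Suppose that $\theta<\infty$. Monotonicity of $\beta$ gives $(b-\bar c-\omega)(d-\theta)\ge0$. Together with (3), this shows that on $C$

$$\langle r,H\rangle=b\langle p,H\rangle-\langle g,H\rangle\ge(b-\bar c)\,d-\log G\ge\omega d+(b-\bar c-\omega)\theta-\log G.\tag{8}$$

Since $\bar c+\omega\le1$, the right side is at least $(\omega/G)\|H\|_\infty-(\theta+2G)$. We apply Lemma 3 with $\rho=r$, $L=W$, $\mu=\kappa=\omega/G$, $\xi=2h$ and $J'=J$. As $4G^2n/\gamma^2\le M^3$, it gives

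$$\big|\mathbb E[1_{C^\circ}\langle r,H\rangle]\big|\le M^{-13}(\theta+2G).\tag{9}$$

We now separate two cases. The algorithm does not need to know which one holds.

**Lemma 4.** *If $\theta\ge M^{10}$, then $\mathbb E(\pi_j-\pi_i)_+\le2/M$.*

*Proof.* We first show that the label $k$ is produced almost only by noise. If $\theta=\infty$, then $b<\bar c+\omega$ everywhere. Otherwise, integrating (8) over $C^\circ$, using (9) and dividing by $\theta$ gives

$$\mathbb E[1_{C^\circ}(b-\bar c-\omega)]\le2M^{-13}+\omega/4 .$$

In both cases $\mathbb E(b-c)\le2\omega$.

Put $m=b\,p$. Then $r_y=m_y-g_y+(c-b)/G$ and $g_k=0$. Hence

$$\mathbb Em_k\le h^2+2\omega/G\le2\omega,\qquad m_y-g_y=r_y-r_k+m_k .$$

As $m_k\ge0$, every test $\phi$ of $C$ therefore satisfies

$$|\mathbb E[\phi(m_y-\bar g_y)]|\le2h^2+2\omega+h\le3\omega\qquad(y=i,j).\tag{10}$$

Note that $\pi_j-\pi_i=m_j-m_i$. If $\bar g_j\le1/M$, then (10) with $\phi=1_C$ gives $\mathbb Em_j\le2/M$, which suffices.

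Otherwise $1\ge\bar g_i\ge\bar g_j>1/M$, and we put

$$\rho=\frac{m_i}{\bar g_i}-\frac{m_j}{\bar g_j},\qquad\mu=\frac12\Big(\frac{m_i}{\bar g_i}+\frac{m_j}{\bar g_j}\Big),\qquad z=H_i-H_j-\log\frac{\bar g_i}{\bar g_j}.$$

Here $z$ is linear in $x$, $0\le\mu\le M$, and $\rho=2\mu\tanh(z/2)$. It follows that

$$\rho z\ge\mu|z|-2M,\qquad\rho^2\le M\rho z .$$

Let $J'$ be the number of rounds with $P(R_l\mid C)\ge1/M$, and let $C'=S_1\cup\dots\cup S_{J'}$. The set $C'$ misses at most $1/M$ of the mass of $C$. By (10), Lemma 3 applies with $G'=1$, $\kappa=1$, $\Lambda=2M$ and $\xi=6M^2\omega$. It gives $\mathbb E[1_{C'}\rho z]\le M^{-3}$, and hence $\mathbb E[1_{C'}|\rho|]\le1/M$.

Finally, $\bar g_j\le\bar g_i\le1$ implies $m_j-m_i\le-\bar g_i\rho\le|\rho|$, which proves the claim. $\square$

**Lemma 5.** *If $\theta<M^{10}$, then $\mathbb E(\pi_j-\pi_i)_+\le3/M$.*

*Proof.* For each $x$ we choose the reading of $f(x)$ that agrees with the true function $\beta$. Let

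$$E_t=\{x\in C^\circ:\beta(\nu e_t)\ge\bar c+G\zeta_t\}.$$

These sets increase with $t$, $E_0$ is empty, and each $E_t$ has the form $C^\circ\cap\{e_t\ge u\}$. Let $t(x)$ be the first $t$ with $x\in E_t$, or $T$ if there is none. We claim that on $C^\circ$, with $t=t(x)$,

$$(b-b_t)(d-d_t)\ge-2M^{-2}.\tag{11}$$

Suppose first that $x\in E_t\setminus E_{t-1}$.

* If $d\ge d_t$, then $b\ge\beta(\nu e_t)\ge b_t$, and the product is nonnegative.
* If $\nu e_{t-1}\le d<d_t$, then $d_t-d\le2\nu$ and $b-b_t\le1$.
* If $d<\nu e_{t-1}$, then $b<\bar c+G\zeta_{t-1}$, so $b-b_t\le h+G\zeta_tM^{-2}$. By (7), the product is at least $-2M^{12}h-M^{-2}$.

Suppose next that $x\notin E_T$. Then $\beta(\nu e_T)<\bar c+G\zeta_T\le\bar c+\omega$, so $d_T\le\theta+\nu$. Since $q_{T,k}=\zeta_T/b_T$, we also have $d_T\ge G^{-1}\log(b_T/\zeta_T)-\log G$. Hence $b_T\le\exp(M^{11}-M^{12}/2)\le h$.

* If $d\ge d_T$ and $d>\theta$, then $b\ge\omega>b_T$, and the product is nonnegative.
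* If $d_T\le d\le\theta$, the product is at least $-h\theta$.
* If $\nu e_T\le d<d_T$, it is at least $-\nu$.
* If $d<\nu e_T$, then $b-b_T<h$, and it is at least $-hd_T$.

This proves (11).

Write $q=q_{t(x)}$. Since $r=b(p-p_U)-b_{t(x)}(q-p_U)$, equations (4) and (11) give

$$b\,\mathrm{KL}(p,q)\le\langle r,H\rangle-\langle r,\log q\rangle+2M^{-2}\qquad\text{on }C^\circ.\tag{12}$$

By (9), the integral of $\langle r,H\rangle$ over $C^\circ$ is at most $2M^{-3}$.

For the second term, $\log q_{t,y}$ equals $\nu\ell_{t,y}$, plus a term independent of $y$, plus an error in $[0,\nu]$. The entries of $r$ sum to zero and $\|r\|_1\le2$, so the error contributes at most $\nu$. The indicator of $\{x\in C^\circ:t(x)=t\}$ is a difference of two functions $1_{C^\circ}1[e_s\ge u]$. The tests of the second kind therefore give

$$|\mathbb E[1_{C^\circ}\langle r,\log q\rangle]|\le\nu+4GT^2\nu h^2\le M^{-2}+M^{-23}.$$

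Thus (12) yields $\mathbb E[1_{C^\circ}\,b\,\mathrm{KL}(p,q)]\le4M^{-2}$.

The largest entry of $q$ is at position $i$. By Pinsker's inequality,

$$\pi_j-\pi_i=b(p_j-p_i)\le b\|p-q\|_1\le\sqrt{2b\,\mathrm{KL}(p,q)} .$$

Hence $\mathbb E(\pi_j-\pi_i)_+\le\sqrt8/M+h\le3/M$. $\square$

### 4.3 Running time and sample size

*Proof of Theorem 1.*

*Regret of a stationary predictor.* For each $j$ there are at most $8G^2h^{-3}$ cells, so those that are not large have total mass at most $1/M$. Also $\max_y\pi_y-\pi_i\le\sum_j(\pi_j-\pi_i)_+$. By Lemmas 4 and 5, a predictor that is stationary for $P$ has regret at most $4G/M\le\epsilon/2$ under $P$.

*Running time.* The sample mean of $\sum_y(1[Y=y]-f_y(X))^2$ starts below 1. Each update lowers it by at least $2\lambda^2-\lambda^2$, and the projection does not raise it. Hence there are at most $\lambda^{-2}$ rounds.

By Lemma 2, the values of the tests are rationals whose bit length has a polynomial bound independent of the round. The projection uses only additions, comparisons and divisions by integers up to $G$. The bit length of $f(x)$ therefore grows additively over the rounds, and the total time is polynomial.

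*Generalization.* Consider the tests of all rounds and the indicators $1[i(x)=y]$ of the final rule. Each is computed from $x$ by a straight-line program with at most $K=\mathrm{poly}(M)$ real constants, arithmetic operations and comparisons. The bound $K$ does not depend on the sample size.

There are $2^{O(K\log K)}$ shapes of such programs. By the theorem of Goldberg and Jerrum [19], each shape defines a class of pseudo-dimension $O(K^2)$. Multiplication by a fixed function bounded by 1 does not increase covering numbers. So with $\mathrm{poly}(M)$ examples, with probability at least $0.99$:

* the sample mean of $\phi(X)(1[Y=y]-\pi_y(X))$ is at most $\lambda$ in absolute value, for all $y$ and all such programs $\phi$ bounded by 1;
* the regret of every such rule is within $\epsilon/2$ of its regret under the empirical feature distribution.

The first property makes the final predictor stationary for the empirical distribution. The second then bounds its regret by $\epsilon$.

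*Statistical queries.* On the cube, take $P$ to be the law of $X$. Peel every cell of estimated mass at least $h^4/2$ by Lemma 2, and estimate the correlations to within $\lambda/4$. Each update lowers the expected squared error by at least $\lambda^2/2$, and the final predictor is stationary for $P$. $\square$

**Remark 1.** The theorem also covers deterministic clean labels. Let the clean label be the almost surely unique maximizer of $H_y(x)$, and let $\delta(x)=v(\max_yH_y(x))$. Approximate $v$ by continuous nonincreasing functions. Then replace $W$ by $sW$ and $v(u)$ by $v(u/s)$, and let $s\to\infty$. By (3), the resulting models with index $D_0$ approach the given law in total variation. The sample size does not depend on the model, so the guarantee passes to the limit. For $G=2$ this is the monotonic noise of [7], with no margin.

## 5 Hardness under the other indices

The symbols of Sections 3 and 4 are reused freely from here on.

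### 5.1 The limit of large discriminant functions

Let $H=-\lambda(0,a_2,\dots,a_G)$, up to centering. We call $a$ *regular* if all $a_y>1$, and *tied* if all $a_y=-1$. As $\lambda\to\infty$, the labels $2,\dots,G$ become equally likely, and

$$\pi_1\to\frac1G+b\Big(1-\frac1G\Big)\ \text{ for regular }a,\qquad\pi_1\to\frac{1-b}G\ \text{ for tied }a.\tag{13}$$

At a tied point, predicting label 2 instead of label 1 gains $b/(G-1)$ in the limit.

Define the *level* of $a$ to be $\max_ya_y$ for $D_\alpha$ with $\alpha<0$. Define it to be $\min_ya_y$ for $D_\alpha$ with $\alpha>0$, the top probability and the top-two margin.

**Lemma 6.** *Let $D$ be one of these indices. Take finitely many regular or tied vectors, and values $b\in[0,1]$ that form a nondecreasing function of their levels. For all large $\lambda$, there is a nondecreasing $\beta$ with $b=\beta(D(p))$ at each of them.*

*Proof.* It suffices to show that a strictly larger level gives a strictly larger index for large $\lambda$.

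For $\alpha<0$, $\lambda^{-1}\log D_\alpha(p)$ tends to $|\alpha|\max_ya_y>|\alpha|$ at regular vectors, and to $|\alpha|$ at the tied one.

In the other cases, let $D^*$ be the value of $D$ at a vertex of the simplex. At regular vectors, $D^*-D(p)=\exp(-c\lambda\min_ya_y+o(\lambda))$, where $c=\min(\alpha,1)$ for $D_\alpha$ and $c=1$ otherwise. At the tied vector, $D(p)$ has a limit below $D^*$, because $G-1\ge2$. $\square$

The index $D_0$ behaves differently, since at regular vectors it is governed by the linear function $\sum_ya_y$.

### 5.2 Three or more classes

We say that a signed measure on $\mathbb R^2$ is *$m$-null* if it annihilates every polynomial of degree at most $m$ in each variable.

**Lemma 7.** *Let $q=2^{10}$ and $m\ge1$, and let $\ell(s,t)$ be either $\min(s,t)$ or $\max(s,t)$. There is an $m$-null measure $\psi$, supported on $z_0=(-2q^m,-2q^m)$ and the points $(\pm q^i,\pm q^j)$ with $0\le i,j\le m$, such that*

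$$\psi(z)\,\ell(z)\ge0\ \text{ for all }z,\qquad\|\psi\|_1\le18,\qquad\psi(z_0)\le-2^{-33m^2}.$$

*Proof.* For $1\le|c|\le7$, solve the system

$$\sum_{i=0}^mq^{-(i-j)^2/2}w_i=\begin{cases}1,&j\text{ even},\\|c|,&j\text{ odd},\end{cases}\qquad j=0,\dots,m.$$

Its matrix has unit diagonal and off-diagonal row sums at most $2/31$. Each $w_i$ is therefore within $14/29$ of its right side, and $w_i\ge1/2$.

Let $P_c$ put mass $w_iq^{-i^2/2}$ at $\mathrm{sgn}(c)q^i$. For $j\le m$, its $j$-th moment is $q^{j^2/2}$ when $j$ is even and $c\,q^{j^2/2}$ when $j$ is odd. Put

$$\psi_0=8\,P_1\otimes P_1-3\,P_{-1}\otimes P_7-3\,P_7\otimes P_{-1}-2\,P_{-5}\otimes P_{-5}.$$

It is $m$-null, because

$$8-3-3-2=8+3-21+10=8+21+21-50=0 .$$

Its total variation is 16, and its sign is that of $\min(s,t)$. If $\ell=\max$, replace $\psi_0(z)$ by $-\psi_0(-z)$. In both cases $\psi_0\le-q^{-m^2}/2$ at every point $(-q^i,-q^j)$.

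Lagrange interpolation on these points gives a measure $\sigma$ such that $\delta_{z_0}-\sigma$ is $m$-null, where $\delta_{z_0}$ is the unit mass at $z_0$. The atoms of $\sigma$ are at most $(2q^m)^{2m}$ in absolute value. Take

$$\psi=\psi_0-\tfrac12q^{-m^2}(2q^m)^{-2m}(\delta_{z_0}-\sigma).\qquad\square$$

**Theorem 2.** *Let $D$ be $D_\alpha$ with $\alpha\ne0$, the top probability or the top-two margin. Let $G\ge3$, $0<\eta\le1/2$, $m\ge1$, $\epsilon=\eta\,2^{-206m^2}/G$ and $n\ge\epsilon^{-8}$. Suppose that an SQ algorithm attains regret at most $\epsilon$, with probability at least $2/3$, in every model on $\{\pm1\}^n\times\{1\}$ with index $D$ and $v\le\eta/G$. Then it makes more than $n^{m/4}/40$ queries, or it uses a tolerance below $\tau=n^{-m/8}$.*

*Proof.* We construct a law on two statistics $(s,t)$ and then hide them among the $n$ coordinates.

*The posterior.* Put $k=2^{40m}$ and $K=2^{25m}$. Take $\ell$ to be the minimum or the maximum, as in the definition of the level. Dilate the measure $\psi$ of Lemma 7, and the point $z_0$, by the factor $2K$. Its support then has even coordinates, with absolute values between $2K$ and $k$.

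On this support and on the square $[-K,K]^2$, set

$$a_2=\theta+s,\qquad a_3=\dots=a_G=\theta+t,\qquad\theta=4Kq^m-1 .$$

The point $z_0$ is tied and all other points are regular. The level of $z$ is $\theta+\ell(z)$. Set

$$b=1\ \text{ if }\ell>K,\qquad b=1-\eta/2\ \text{ if }|\ell|\le K,\qquad b=1-\eta\ \text{ if }\ell<-K .$$

We work with the limiting posterior (13). By Lemma 6, a model with index $D$ and $v\le\eta/G$ lies within total variation $\tau/4$ of it.

Let $\bar\pi$ be the posterior on the square, and put $\Delta(z)=\pi_1(z)-\bar\pi_1$. On the support of $\psi$, $\Delta$ has the sign of $\ell$, and $\eta/3\le|\Delta|\le1$.

*The marginal.* Let $N$ be the law of two independent sums of $k$ uniform signs, and let $N^\circ$ be its restriction to the square. For a measure $\sigma$ on $[-k,k]^2$, let $\mathcal L\sigma$ be the measure on the grid $\{0,2,\dots,2m\}^2$ for which $\sigma-\mathcal L\sigma$ is $m$-null. By Lagrange's formula, its atoms are at most $(2k)^{2m}\|\sigma\|_1\le2^{82m^2}\|\sigma\|_1$ in absolute value. Define

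$$Q_1=\eta\,2^{-170m^2}\,\psi/\Delta\ge0,\qquad Q=Q_1+N^\circ+\mathcal L(N-N^\circ-Q_1).$$

Each grid point has $N^\circ$-mass at least $k^{-2}=2^{-80m}$. On the other hand, $\|Q_1\|_1\le54\cdot2^{-170m^2}$, and Hoeffding's inequality gives $\|N-N^\circ\|_1\le4\exp(-2^{10m-1})$. Hence $Q\ge0$.

Both $Q-N$ and $\Delta\cdot Q=\eta\,2^{-170m^2}\psi$ are $m$-null. Thus $Q$ is a probability measure and $Y$ has law $\bar\pi$. Given any label, $(s,t)$ has the same moments as under $N$ up to degree $m$.

Moreover $Q(z_0)\ge\eta\,2^{-203m^2}$, and the gain at $z_0$ is at least $1/(2G)$. The Bayes accuracy is therefore at least $\bar\pi_1+4\epsilon$.

*Hiding the statistics.* Choose at random an ordered set $I$ of $2k$ coordinates and signs $u\in\{\pm1\}^n$. Let $s$ and $t$ be the sums of $u_ix_i$ over the two halves of $I$. Draw $(s,t)$ from $Q$, and then draw $x$ uniformly given $(s,t)$.

Put $c_y(S)=\mathbb E[\prod_{i\in S}u_ix_i\mid Y=y]$. It vanishes unless $S\subseteq I$. It also vanishes for $1\le|S|\le m$, because the conditional mean of the product given $(s,t)$ is a polynomial of degree at most $|S|$, by symmetrization [20].

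Compare this law with the *reference law*, in which $X$ is uniform and $Y\sim\bar\pi$ is independent of $X$. For a query $\phi$, let $\hat\phi_y$ be the Fourier coefficients of $\phi(\cdot,y)$. The two expectations of $\phi$ differ by

$$\sum_y\bar\pi_y\sum_{S\subseteq I,\ |S|>m}\hat\phi_y(S)\,c_y(S)\prod_{i\in S}u_i .$$

By orthogonality in $u$ and Parseval's identity, the mean square of this difference over $(I,u)$ is at most $(2k/n)^m\le n^{-m/2}$. It therefore exceeds $\tau/2$ in absolute value with probability at most $4n^{-m/4}$.

Now suppose that the algorithm makes at most $n^{m/4}/40$ queries of tolerance at least $\tau$. Answer them under the reference law, and count the accuracy of the output rule as one more query. With probability at least $4/5$, all these answers are within $\tau$ of their values in the true model. The rule then has accuracy at most $\bar\pi_1+\tau$. Since $\tau\le\epsilon$, its regret exceeds $\epsilon$, which is a contradiction. $\square$

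**Corollary 1.** *Fix $G\ge3$. The models on the cube with index $D_\alpha$ are learnable to regret $\epsilon$ by $\mathrm{poly}(n,1/\epsilon)$ statistical queries of tolerance $1/\mathrm{poly}(n,1/\epsilon)$ if and only if $\alpha=0$.*

*Proof.* For $\alpha=0$, use Theorem 1. Otherwise, let $m\to\infty$ in Theorem 2 with $n=\lceil\epsilon^{-8}\rceil$. The lower bound is $n^{\Omega(\sqrt{\log n})}$. $\square$

### 5.3 Many classes

We now remove the restriction to SQ algorithms. As in [5], we reduce from learning with errors and use polynomial features.

Let $q_1=2k^3-1$, $q_2=2k^3+1$ and $Q=q_1q_2$. Let the secret $s$ be uniform in $\{0,1\}^k$. An *LWE sample* is a pair $(u,w)$, where $u$ is uniform in $\mathbb Z_Q^k$ and $w=\langle u,s\rangle+e \bmod Q$. The error $e$ is a rounded centered Gaussian of standard deviation $k^2$.

The *LWE assumption* states that no $\mathrm{poly}(k)$-time algorithm distinguishes such samples from uniform pairs with constant advantage. For the reduction from worst-case lattice problems to LWE with binary secrets, see [21].

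**Theorem 3.** *Let $D$ be $D_\alpha$ with $\alpha>0$, the top probability or the top-two margin. Under the LWE assumption, no algorithm has the guarantee of the first paragraph of Theorem 1 for the models with index $D$.*

*Proof.* Put $B=kq_2^2$, $L=k^2q_2<Q$, $G=2L+1$ and $\kappa=1/(Gq_2^2)$. Let $N$ be the law on $\mathbb Z^k$ whose coordinates are independent copies of $\mathrm{Bin}(2B,\frac12)-B$, and write $t=\langle s,z\rangle$. We call quantities of size $2^{-\Omega(k)}$ negligible, and we ignore the case $s=0$.

Under $N$, the residue of $z$ modulo $q_j$ is uniform up to a negligible error. Indeed, the nontrivial Fourier coefficients of each coordinate are at most $\cos(\pi/q_j)^{2B}\le e^{-k}$. Also $N(|t|>L)\le2e^{-k^2}$ and $N(t=0)\ge1/(2Bk+1)$.

*The examples.* Fix $\theta\in\kappa\mathbb Z\cap[0,1]$. We convert a pair $(u,w)$ into an example as follows.

1. Choose $j\in\{1,2\}$ uniformly, and write $u=(Q/q_j)u'+u''$ with $u'\in\mathbb Z_{q_j}^k$ and $\|u''\|_\infty<Q/(2q_j)$.
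2. Draw $z$ from $N$ conditioned on $z\equiv u'\pmod{q_j}$. The features are the monomials of degree at most 4 in $z$.
3. Set $Y=1$ with probability $\frac1G+\frac{\theta-\cos(2\pi w/Q)}{4G}$. Otherwise choose $Y$ uniformly among the other labels.

For uniform pairs, $Y$ is independent of $z$, and no rule has accuracy above $A_\theta=\frac1G+\frac\theta{4G}$.

For LWE samples, $\langle u'',s\rangle+e$ is symmetric and independent of $u'$, and it is $o(Q)$ in probability. So, up to a negligible total variation, $z$ has law $N$ conditioned on $|t|\le L$, and

$$\Pr(Y=1\mid z)=\frac1G+\frac{\theta-F(t)}{4G},\qquad F(t)=\frac12\sum_{j=1}^2\rho_j\cos\frac{2\pi t}{q_j},\tag{14}$$

with constants $\rho_j\in[\frac12,1]$.

*They form a model with index $D$.* If $0<|t|\le L$, then $t$ is not divisible by both moduli. Hence

$$F(0)-F(t)\ge\tfrac14\big(1-\cos(2\pi/q_2)\big)\ge2/q_2^2=2G\kappa .$$

Some $\theta$ on the grid satisfies $\kappa\le F(0)-\theta\le2\kappa$. For this $\theta$, put

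$$b(0)=\frac{F(0)-\theta}4,\qquad b(t)=\frac{\theta-F(t)}{4(G-1)}\quad(t\ne0).$$

Then $\kappa/4\le b(0)\le\kappa/2\le b(t)<1$ for $t\neq0$. Index the labels other than 1 by the integers $c$ with $0<|c|\le L$, and set

$$a_c=-1+t^2\Big(\frac{2+b(c)}{c^2}+3(t-c)^2\Big).$$

Each $a_c$ is linear in the features. The vector $a$ is tied at $t=0$. Elsewhere it is regular, with level $1+b(t)$ attained at $c=t$. Thus $b$ is a nondecreasing function of the level, and (13) coincides with (14). By Lemma 6, the examples are negligibly far from a model with index $D$.

*The distinguisher.* The mean of $F(t)$ is negligible, so the constant rule 1 has accuracy $A_\theta$ up to a negligible term. The Bayes rule gains at least

$$3\epsilon:=\frac{\kappa}{4G(2Bk+1)}$$

on the set $\{t=0\}$. The dimension, $G$, $1/\epsilon$ and the number of values of $\theta$ are all polynomial in $k$.

For each $\theta$, run the learner and estimate the accuracy of its rule to within $\epsilon/2$ on fresh examples. Accept if some estimate exceeds $A_\theta+\epsilon$. This distinguishes LWE samples from uniform pairs with constant advantage. $\square$

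## 6 Conclusions

We showed that the mislabeling model underlying Eta-Boost.M can be learned to the Bayes error in polynomial time, uniformly over the feature distribution, the weights and the monotone noise profile. We also showed that its measure of difficulty has a computational justification. The usual indices are equivalent for two classes, but from three classes on, $\mathrm{KL}(p_U,p)$ is the only $\alpha$-divergence that is tractable by statistical queries.

The results are theoretical, and the exponents in Theorem 1 are far too large for practical use. The algorithm returns a nonlinear rule and does not estimate $W$ or $v$. Theorem 3 uses many classes and heavy noise. A practical algorithm with a linear output, and cryptographic hardness for three classes, remain open.

## Appendix A: Construction of a peeling

We prove Lemma 2. Rounds are added while the estimated mass of the remaining set is at least $3h/4$. It therefore suffices to construct one round, under the distribution $P(\cdot\mid R_l)$.

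*Stretching.* Start with $V=\mathbb R^n$. Identify the current subspace $V$ with $\mathbb R^r$ by projecting onto $r=\dim V$ suitable coordinates. The points of $V$ remain nonzero integer vectors of norm at most $2^B$. Condition on $V$, set $A=I$, and write $\tilde x=Ax/\|Ax\|_2$.

From an estimate of $\mathbb E[\tilde x\tilde x^\top]$ we can do one of two things. Either we certify that $\mathbb E[\tilde x\tilde x^\top]\succeq I/(50n^2)$ and stop, or we find a vector $w$, with entries of $O(\log n)$ bits, such that

$$\mathbb E\langle w,\tilde x\rangle^2\le\frac{\|w\|_2^2}{32n^2}.$$

In the second case, replace $A$ by $(I+ww^\top/\|w\|_2^2)A$. This doubles $\det A$ and multiplies $\|Ax\|_2^2$ by $1+3\langle w,\tilde x\rangle^2/\|w\|_2^2$. Hence $\mathbb E\log_2\|Ax\|_2$ grows by at most $1/(8n^2)$.

*Passing to a hyperplane.* Suppose that we have not stopped after $4n^2(B+1)$ steps. The variable $\log_2\|Ax\|_2$ is nonnegative, with mean at most $\frac32(B+1)$. By Markov's inequality, $\|Ax\|_2\le2^{3n(B+1)}$ with probability at least $1-1/(2n)$.

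Compute an LLL-reduced basis [22] of the lattice $A\mathbb Z^r$. Its last Gram–Schmidt vector has length at least

$$2^{-(r-1)/4}(\det A)^{1/r}>2^{3n(B+1)} .$$

Every shorter lattice vector lies in the span of the first $r-1$ basis vectors. We have thus found a hyperplane of $V$ that carries a fraction at least $1-1/(2n)$ of its mass. Replace $V$ by this hyperplane and restart.

For $r=1$ the procedure stops at once. It therefore ends with a subspace of mass at least $1/2$. Without the conditioning on $V$,

$$\mathbb E[1_V\tilde x\tilde x^\top]\succeq\frac{I}{100n^2}=3\gamma I .$$

*Choosing the scale.* Multiply $A$ by a common denominator, so that $\|Ax\|_\infty$ is an integer of polynomial bit length. By binary search, find an integer $\varrho\ge1$ such that the estimated mass of $V\cap\{\|Ax\|_\infty\le u\}$ is below $1.5\gamma$ at $u=\varrho-1$ and at least $1.5\gamma$ at $u=\varrho$. Put $V_l=V$ and $A_l=A/\varrho$.

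Then $S_l$ has conditional mass at least $\gamma$, and $V\setminus O_l$ has conditional mass at most $2\gamma$. On $O_l$ we have $\psi_l\psi_l^\top\succeq\tilde x\tilde x^\top$. This gives (5). $\square$
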